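\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Id}{\mathbf I}
\newcommand{\one}{\mathbf 1}
\newcommand{\cc}{\mathfrak c}
\newcommand{\ii}{\mathrm i}
\newcommand{\op}{{\rm op}}
\newcommand{\tr}{{\rm trace}}
\newcommand{\TV}{{\rm TV}}
\begin{document}
\begin{frontmatter}
\title{Nonparametric drift estimation from correlated diffusions:\\ the price of not knowing the correlation matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Consider $N$ scalar diffusions with the same drift and unit diffusion coefficient, observed at $n$ equally spaced times in $[0,1]$. The correlation matrix $R$ of the driving Brownian motions is unknown, and its eigenvalues are only assumed to be at least a fixed $\eta\in(0,1)$. The drift is Lipschitz continuous and $\beta$-H\"older on $\mathbb R$, with $\beta\geqslant1$. It is estimated on a compact interval, up to an additive constant. We prove that the minimax integrated squared risk has order $N^{-2\beta/(2\beta+1)}+1/n$ when $n\geqslant N^a$ for some fixed $a>0$, and that this holds within a factor of order $\log^4N$ for every $n$. For $\beta>1$, the term $1/n$ is the price of not knowing $R$: when $R$ is known, it can be replaced by $n^{-(\beta\wedge2)}$. The upper bound is reached by a weighted projection least squares estimator. The lower bound comes from an explicit random correlation matrix which conceals a linear drift, even though the marginal law of each path determines that drift.
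\end{abstract}
\end{frontmatter}

\section{Introduction}
Let $B=(B^1,\dots,B^N)$ be an $N$-dimensional Brownian motion such that $\E(B_s^iB_t^k)=R_{i,k}(s\wedge t)$, where $R$ is a correlation matrix. Let $X=(X^1,\dots,X^N)$ solve
\begin{equation}\label{model}
X_t^i=\int_0^tb(X_s^i)ds+B_t^i\textrm{ $;$ }t\in[0,1],
\end{equation}
where $b:\mathbb R\to\mathbb R$ is Lipschitz continuous. The data are the vectors $X_{t_1},\dots,X_{t_n}$, with $t_j:=j/n$. The function $b$ has to be estimated, and $R$ is an unknown nuisance parameter.

For independent paths, projection estimators of $b$ were studied by Comte and Genon-Catalot \cite{CGC} in continuous time and by Denis {\it et al.} \cite{DDM} in discrete time. The rate for a drift of smoothness $\beta$ is $N^{-2\beta/(2\beta+1)}$. Comte and Marie \cite{CM} introduced the correlated model. For continuous observations and a sparse matrix $R$, they bound the variance of the least squares estimator on an $m$-dimensional space by a multiple of
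\begin{equation}\label{CMbound}
\frac mN\left(1+\frac1N\sum_{i\neq k}|R_{i,k}|\right).
\end{equation}
Their estimator does not use $R$. They argue that this may be worth a loss of efficiency, and that it eases the passage to discrete data (see \cite{CM}, Sections 2 and 3.1). Later works deal with correlated copies of a process with a deterministic trend (Marie \cite{Marie}) and with regression under a common noise of known strength (Comte and Neubert \cite{CN}).

We ask how much {\it must} be lost by an estimator which does not know $R$. In continuous time nothing is lost, because $R$ can be read from the brackets of $X$. With $n$ observation times and $N\gg n$, the empirical covariance matrix of the increments is singular, and the answer is not clear.

Assume that the eigenvalues of $R$ are at least a fixed $\eta\in(0,1)$, and measure the error on a compact interval, up to an additive constant. We prove that, for $\beta\geqslant1$ and $n\geqslant N^a$ with any fixed $a>0$, the minimax risk has order
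\begin{equation}\label{rate}
N^{-\frac{2\beta}{2\beta+1}}+\frac1n.
\end{equation}
In one direction, this improves on (\ref{CMbound}) in our setting. No sparsity is needed, and the cost of dependence is added to $m/N$ instead of multiplying it. In the other direction, it shows where the improvements stop. For $\beta\geqslant2$, the rate of independent paths is reached with $N^{\beta/(2\beta+1)}$ observation times when $R$ is known, and it requires the square of this number when $R$ is unknown. We also give bounds under a constraint on $\|R\|_\op$. Our setting does not contain that of \cite{CM}, where the diffusion coefficient is general, $R$ may be singular, the interval may be unbounded, and the additive constant is estimated.

That dependence may have an additive cost is known in random design regression with errors independent of the design (Yang \cite{Yang}), and the benefit of discarding the constant appears in Kulik and Raimondo \cite{KR}. In (\ref{model}), the noise generates the design, whose empirical distribution need not have a deterministic limit. Our estimator is a form of feasible generalized least squares. Unlike in Bai {\it et al.} \cite{BCL}, the covariance matrix is not estimated consistently. We only use the principle of randomized range finding (Halko {\it et al.} \cite{HMT}): a few Gaussian vectors reveal the dominant directions of their covariance.

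The lower bound is related to the confusion between the row and column covariances of a Gaussian matrix (Efron \cite{Efron}, Hoff \cite{Hoff}), and to the effect of weak factors in linear panel models (Zhu \cite{Zhu}, Armstrong {\it et al.} \cite{AWZ}). The specific difficulty here is that $R$ has a unit diagonal and eigenvalues at least $\eta$. These constraints carry information: they make a linear drift consistently estimable from two observation times. To limit this information, we draw factor loadings from a Bingham distribution \cite{Bingham}, use the Fourier representation which underlies Kume and Wood \cite{KW}, and cancel the signal to a high order, in the spirit of moment matching (Lepski {\it et al.} \cite{LNS}). We know of no earlier minimax result for (\ref{model}) with unknown $R$.

Section \ref{sec_param} presents the question on two parametric examples. Section \ref{sec_upper} defines the estimator and bounds its risk. Section \ref{sec_lower} gives the lower bound and the minimax rate. Section \ref{sec_proofs} contains the proofs.

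\section{Two examples in the parametric framework}\label{sec_param}
The transpose of $\mathbf M$ is denoted by $\mathbf M^*$, the semidefinite order by $\preccurlyeq$, and a vector of ones by $\one$. For $\eta\in(0,1)$ and $\Lambda\in[1,N]$, let
\[
\mathcal R(\eta,\Lambda):=\{R\textrm{ correlation matrix of size }N:\eta\Id\preccurlyeq R\preccurlyeq\Lambda\Id\}.
\]
The upper constraint is void for $\Lambda=N$. The lower one means that each path has its own independent noise, which accounts for a share $\eta$ of its variance.

First, let $b$ be constant, and let $R_{i,k}=\rho\in(0,1-\eta]$ for $i\neq k$. The vector $X_1\sim\mathcal N(b\one,R)$ is sufficient, and the Fisher information is $\one^*R^{-1}\one\leqslant1/\rho$. So, even for known $R$, the constant cannot be estimated consistently on $\mathcal R(\eta,N)$. This is why we estimate $b$ up to an additive constant.

Now, let $b(x)=\theta x$ with $|\theta|\leqslant L$. Then
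\[
X_t\sim\mathcal N(0,v_t(\theta)R)\quad{\rm with}\quad v_t(\theta):=\int_0^te^{2\theta u}du.
\]
If $R$ is known, $X_1^*R^{-1}X_1/N$ has mean $v_1(\theta)$ and variance $2v_1(\theta)^2/N$. Inverting $v_1$ on $[-L,L]$ gives an estimator of $\theta$ with quadratic risk $O(1/N)$, for every $n\geqslant1$. There is no discretization error.

If $R\in\mathcal R(\eta,N)$ is unknown, consistency remains possible with $n=2$. Let $G\sim\mathcal N(0,R)$ and $e_R:=\E(\max_iG_i)$. Since $G$ is the sum of an $\mathcal N(0,\eta\Id)$ vector and an independent centered vector, Jensen's inequality gives $e_R\gtrsim\sqrt{\eta\log N}$. The Gaussian Poincar\'e inequality gives ${\rm var}(\max_iG_i)\leqslant1$. Since $v_1(\theta)/v_{1/2}(\theta)=1+e^\theta$,
\[
\frac{\max_iX_1^i}{\max_iX_{1/2}^i}=\sqrt{1+e^\theta}\cdot\frac{e_R+\varepsilon_1}{e_R+\varepsilon_2}
\quad{\rm with}\quad\E(\varepsilon_1^2)\vee\E(\varepsilon_2^2)\leqslant1.
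\]
Project this ratio on the range of $\theta\mapsto\sqrt{1+e^\theta}$ over $[-L,L]$, and invert. Since $\PP(|\varepsilon_2|>e_R/2)\leqslant4/e_R^2$, the resulting estimator satisfies
\begin{equation}\label{twotimes}
\sup_{|\theta|\leqslant L}\ \sup_{R\in\mathcal R(\eta,N)}\E(|\widehat\theta-\theta|^2)\lesssim\frac1{\log N}.
\end{equation}
Thus, no lower bound of order $1/n$ can hold for all $N$ and $n$. Theorem \ref{lower} shows that it holds when $N$ is at most polynomial in $n$, and that for fixed $n$ the rate is necessarily logarithmic.

\section{A weighted projection least squares estimator of the drift function}\label{sec_upper}
\subsection{The objective function}
Fix a compact interval $I$ of length $|I|>0$, and set
\[
\|h\|_\circ^2:=\min_{c\in\mathbb R}\int_I(h(x)-c)^2dx.
\]
Let $\mathcal S_m:={\rm span}\{\varphi_1,\dots,\varphi_m\}$, where the $\varphi_\ell$'s vanish outside $I$.
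\begin{assumption}\label{basis}
The family $(\varphi_1,\dots,\varphi_m)$ is orthonormal in $\mathbb L^2(I,dx)$, each $\varphi_\ell$ has zero integral, and $\sum_{\ell=1}^m\varphi_\ell(x)^2\leqslant\cc_\varphi m$ for every $x\in I$.
\end{assumption}
\noindent
Let $Z_j:=\sqrt n(X_{t_j}-X_{t_{j-1}})\in\mathbb R^N$. For $j\in\{2,\dots,n-1\}$, consider
\[
q_j:=\lfloor j/2\rfloor,\quad
\widehat R_j:=\frac1{q_j}\sum_{\ell=1}^{q_j}Z_\ell Z_\ell^*
\quad{\rm and}\quad
J_j:=\{i:X_{t_j}^i\in I\}.
\]
Let $\mathbf M_j$ be the restriction of $\Id+\widehat R_j$ to $J_j\times J_j$. The $N\times N$ weight matrix $\mathbf A_j$ is zero outside $J_j\times J_j$, and on this block it equals
\[
\mathbf M_j^{-1}-\frac{\mathbf M_j^{-1}\one\one^*\mathbf M_j^{-1}}{\one^*\mathbf M_j^{-1}\one}.
\]
With functions acting on vectors coordinatewise, the objective function is
\[
\gamma(\tau):=\frac1{Nn}\sum_{j=2}^{n-1}t_j\left[\tau(X_{t_j})^*\mathbf A_j\tau(X_{t_j})-2n\,\tau(X_{t_j})^*\mathbf A_j(X_{t_{j+1}}-X_{t_j})\right].
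\]
{\bf Remark.} The matrix $\mathbf A_j$ removes the constants and damps the directions in which the early increments were large. It uses only the first half of the past increments, so that the paths have time to receive fresh individual noise before $t_j$. The factor $t_j$ reduces the weight of the first observations.

\subsection{The estimator and its Gram matrix}
Let $\mathbf\Phi_j$ be the $N\times m$ matrix $(\varphi_\ell(X_{t_j}^i))_{i,\ell}$, and set
\[
\widehat{\mathbf\Psi}:=\frac1{Nn}\sum_{j=2}^{n-1}t_j\mathbf\Phi_j^*\mathbf A_j\mathbf\Phi_j,
\quad\widehat\lambda:=\lambda_{\min}(\widehat{\mathbf\Psi}).
\]
When $\widehat\lambda>0$, the minimizer $\widehat b_m$ of $\gamma$ on $\mathcal S_m$ has coordinates
\[
\widehat{\mathbf\Theta}=\widehat{\mathbf\Psi}^{-1}\cdot\frac1N\sum_{j=2}^{n-1}t_j\mathbf\Phi_j^*\mathbf A_j(X_{t_{j+1}}-X_{t_j}).
\]
Our estimator is $\widetilde b_m:=\widehat b_m$ if $\widehat\lambda\geqslant1/N$, and $\widetilde b_m:=0$ otherwise. It uses neither $R$ nor $\eta$.

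\subsection{Risk bound}
For $\beta\geqslant1$ and $L>0$, set $k_\beta:=\lceil\beta\rceil-1$. Let $\mathcal B(\beta,L)$ be the class of $L$-Lipschitz functions $b:\mathbb R\to\mathbb R$ such that $|b(0)|\leqslant L$, $\|b^{(k)}\|_\infty\leqslant L$ for $1\leqslant k\leqslant k_\beta$, and $b^{(k_\beta)}$ is $(\beta-k_\beta)$-H\"older with constant $L$. It contains $x\mapsto\theta x$ for $|\theta|\leqslant L$.

\begin{theorem}\label{upper}
Under Assumption \ref{basis}, there exist constants $n_0$ and $\cc_{\ref{upper}}$, depending only on $(\eta,\beta,L,I,\cc_\varphi)$, such that for $n\geqslant n_0$, $1\leqslant m\leqslant N^{2/5}$, $b\in\mathcal B(\beta,L)$ and $R\in\mathcal R(\eta,N)$,
\[
\E(\|\widetilde b_m-b\|_\circ^2)\leqslant\cc_{\ref{upper}}\left[\min_{\tau\in\mathcal S_m}\|\tau-b\|_\circ^2+\frac mN+\left(\frac{\|R\|_\op}N\wedge\frac1n\right)+\frac1{n^{\beta\wedge2}}\right].
\]
If every $\widehat R_j$ is replaced by $R$ in the definition of the estimator, the bound holds without its third term.
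\end{theorem}
\noindent
The first two terms are the usual squared bias and variance, and the last one is the discretization error. The third term is the only one involving $R$, and it does not grow with $m$.

\medskip\noindent
{\bf Examples.} The following matrices appear in \cite{CM}, but do not satisfy the sparsity assumption made there. Theorem \ref{upper} covers all of them.
\begin{enumerate}
\item $R_{i,k}=\rho\in(0,1)$ for $i\neq k$, with $\eta=1-\rho$.
\item $R_{i,k}=\rho^{|i-k|}$ for $\rho\in(0,1)$, with $\eta=(1-\rho)/(1+\rho)$.
\item The tridiagonal matrix with $R_{i,i+1}=\rho\in(0,1/2)$, with $\eta=1-2\rho$.
\end{enumerate}

\section{Lower bound and minimax rate}\label{sec_lower}
In this section, $N,n\geqslant1$ and $\Lambda\in[1,N]$ are arbitrary. The infima are taken over all measurable functions of $(X_{t_1},\dots,X_{t_n})$, which may depend on the parameters of the classes but not on $R$. Set
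\[
\nu:=n\vee\frac N\Lambda\quad{\rm and}\quad\kappa:=1+\frac{\log N}{\log(2\nu)}.
\]
Note that $\kappa\leqslant1+1/a$ when $n\geqslant N^a$.

\begin{theorem}\label{lower}
For the linear drift $b(x)=\theta x$, there exists $\cc_{\ref{lower}}>0$, depending only on $(\eta,L)$, such that
\[
\inf_{\widehat\theta}\ \sup_{|\theta|\leqslant L}\ \sup_{R\in\mathcal R(\eta,\Lambda)}\E(|\widehat\theta-\theta|^2)\geqslant\frac{\cc_{\ref{lower}}}{\kappa^4\nu}.
\]
This remains true if $R$ is also required to satisfy $R_{i,k}^2\leqslant\log(N)/\nu$ for all $i\neq k$.
\end{theorem}

\begin{theorem}\label{minimax}
Let
\[
\mathfrak M:=\inf_{\widehat b}\ \sup_{b\in\mathcal B(\beta,L)}\ \sup_{R\in\mathcal R(\eta,\Lambda)}\E(\|\widehat b-b\|_\circ^2).
\]
There exists $\cc_{\ref{minimax}}\geqslant1$, depending only on $(\eta,\beta,L,I)$, such that
\[
\frac1{\cc_{\ref{minimax}}}\left(N^{-\frac{2\beta}{2\beta+1}}+\frac1{\kappa^4\nu}\right)
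\leqslant\mathfrak M\leqslant
\cc_{\ref{minimax}}\left(N^{-\frac{2\beta}{2\beta+1}}+\frac1\nu+\frac1{n^{\beta\wedge2}}\right).
\]
If the estimator is allowed to depend on $R$, the upper bound holds without the term $1/\nu$.
\end{theorem}
\noindent
{\bf Remarks:}
\begin{enumerate}
\item For $\Lambda=N$, we have $\nu=n$. So $\mathfrak M$ has order (\ref{rate}) when $n\geqslant N^a$. Without any restriction on $n$, $\mathfrak M=O(N^{-2\beta/(2\beta+1)})$ if and only if $n\gtrsim N^{2\beta/(2\beta+1)}$. Indeed, this rate forces $n\gtrsim N^{2\beta/(2\beta+1)}/\kappa^4$ with $\kappa=O(\log N)$, and then $\kappa$ is bounded.
\item For $\beta\geqslant2$, $n\geqslant N^{\beta/(2\beta+1)}$ and every $\Lambda$,
\[
\mathfrak M\asymp N^{-\frac{2\beta}{2\beta+1}}+\left(\frac\Lambda N\wedge\frac1n\right),
\]
while the first term alone is achievable when $R$ is known.
\item By (\ref{twotimes}), the exponent $4$ in Theorem \ref{lower} cannot be replaced by an exponent smaller than $1$. We do not determine the best one. We also do not address the data-driven choice of $m$.
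\end{enumerate}

\section{Proofs}\label{sec_proofs}
We write $|.|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix, and $\|\xi\|_p:=\E(|\xi|^p)^{1/p}$. The letter $\cc$ denotes positive constants which may change from line to line. They depend only on the parameters listed in the theorem being proved, and on $p$ when it appears.

\subsection{Proof of Theorem \ref{upper}}
For $p\geqslant2$ and martingale differences $\xi_k$ in a Euclidean space of any dimension, the inequalities of Burkholder \cite{Burk} and Minkowski give
\begin{equation}\label{burk}
\Big\|\sum_k\xi_k\Big\|_p^2\leqslant(p-1)^2\sum_k\|\xi_k\|_p^2.
\end{equation}
We also use (\ref{burk}) conditionally. By Gr\"onwall's lemma, $\|\sup_t|X_t^i|\|_p\leqslant\cc$, and then $\|X_t^i-X_s^i\|_p\leqslant\cc|t-s|^{1/2}$.

The risk only depends on the law of $B$. So we may assume that $B=Y+\sqrt\eta V$, where $Y$ and $V$ are independent Brownian motions with covariance matrices $R-\eta\Id$ and $\Id$. Let $(\mathcal F_t)$ be their filtration. Four lemmas are needed. They hold both for the empirical matrices $\widehat R_j$ and for the choice $\widehat R_j=R$.

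\begin{lemma}\label{density}
Let $t\in(0,1]$, $s\in[0,t/2]$ and $\mathcal G:=\sigma(Y_u,u\leqslant t\,;V_u,u\leqslant s)$. Given $\mathcal G$, the variables $X_t^1,\dots,X_t^N$ are independent, with densities $p_i$ such that $p_i\leqslant\cc/\sqrt t$ on $\mathbb R$ and $p_i\geqslant a_i$ on $I$, where
\[
a_i:=\exp\left(-\cc\,\frac{1+\xi_i^2}t\right)\quad\textrm{and}\quad\xi_i:=\sup_{u\leqslant t}|Y_u^i|+\sup_{u\leqslant s}|V_u^i|.
\]
\end{lemma}
\noindent
For $t=t_j$ and $s=t_{q_j}$, we write $\mathcal G_j$ and $a_{i,j}$. Note that $\widehat R_j$ is $\mathcal G_j$-measurable.

\begin{lemma}\label{weights}
We have $0\preccurlyeq\mathbf A_j\preccurlyeq\Id$ and $\mathbf A_j\one=0$. There exist $w_i\geqslant0$, with sum at most $1$, such that
\[
[\mathbf A_j]_{i,i}\geqslant(1+[\widehat R_j]_{i,i})^{-1}-w_i\textrm{ $;$ }\forall i\in J_j.
\]
Moreover, $\rho_j:=\|\mathbf A_jR\mathbf A_j\|_\op$ satisfies $\|\rho_j\|_4\leqslant\cc[\|R\|_\op\wedge(1+N/j)]$, and $\rho_j\leqslant1$ if $\widehat R_j=R$.
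\end{lemma}

\begin{lemma}\label{onetime}
Let $m\leqslant N^{2/5}$. There exist random variables $D_j\geqslant0$ such that, for every $p\geqslant2$,
\begin{equation}\label{gram}
\lambda_{\min}(\mathbf\Phi_j^*\mathbf A_j\mathbf\Phi_j)\geqslant\sum_{i=1}^N\frac{a_{i,j}}{1+[\widehat R_j]_{i,i}}-D_j
\quad\textrm{and}\quad\|D_j\|_p\leqslant\cc m\sqrt N.
\end{equation}
Moreover,
\begin{equation}\label{noise}
\E(\|\mathbf\Phi_j\|_\op^8)^{1/4}\leqslant\frac{\cc N}{\sqrt{t_j}}
\quad\textrm{and}\quad
\|R^{1/2}\mathbf A_j\mathbf\Phi_j\|_4^2\leqslant\cc N\left(m+\frac{\|\rho_j\|_4}{\sqrt{t_j}}\right).
\end{equation}
\end{lemma}

\begin{lemma}\label{invert}
There exists $n_0$ such that, for $n\geqslant n_0$ and $m\leqslant N^{2/5}$,
\[
\PP(\widehat\lambda<1/N)\leqslant\cc/N\quad\textrm{and}\quad\E(\widehat\lambda^{-4}\one_{\widehat\lambda\geqslant1/N})\leqslant\cc.
\]
\end{lemma}

\subsubsection{Steps of the proof}
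On $I$, write $b=c+\sum_\ell\Theta_\ell\varphi_\ell+h$, where $c\in\mathbb R$ and $h$ is orthogonal to $\mathcal S_m$ and to the constants. Set $h=0$ outside $I$. Then $\|h\|_\circ=\min_{\tau\in\mathcal S_m}\|\tau-b\|_\circ$, and $\sup h^2\leqslant\cc m$ by Assumption \ref{basis}. Consider
\[
\delta_j:=n\int_{t_j}^{t_{j+1}}(b(X_s)-b(X_{t_j}))ds\quad{\rm and}\quad\overline\delta_j:=\E(\delta_j|\mathcal F_{t_j}).
\]
For every $i$,
\begin{equation}\label{euler}
\|\delta_j^i\|_8^2\leqslant\cc/n\quad{\rm and}\quad\|\overline\delta_j^i\|_4^2\leqslant\cc/n^{\beta\wedge2}.
\end{equation}
The first bound follows from the Lipschitz property, and it implies the second for $\beta=1$. For $\beta>1$, use $|b(y)-b(x)-b'(x)(y-x)|\leqslant L|y-x|^{\beta\wedge2}$ and $\|\E(X_s^i-X_{t_j}^i|\mathcal F_{t_j})\|_4\leqslant\cc/n$ for $s\in[t_j,t_{j+1}]$.

Since $\mathbf A_j$ is supported by $J_j\times J_j$ and $\mathbf A_j\one=0$, we have $\widehat{\mathbf\Psi}(\widehat{\mathbf\Theta}-\mathbf\Theta)=U_1+U_2$, where
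\[
U_1:=\frac1{Nn}\sum_jt_j\mathbf\Phi_j^*\mathbf A_j(h(X_{t_j})+\overline\delta_j),\quad
U_2:=\frac1N\sum_jt_j\mathbf\Phi_j^*\mathbf A_j\left(B_{t_{j+1}}-B_{t_j}+\frac{\delta_j-\overline\delta_j}n\right).
\]
\begin{itemize}
\item {\bf Bound on $U_1$.} By the Cauchy--Schwarz inequality and $\mathbf A_j\preccurlyeq\Id$, on $\{\widehat\lambda>0\}$,
\[
|\widehat{\mathbf\Psi}^{-1/2}U_1|^2\leqslant\Gamma:=\frac1{Nn}\sum_jt_j|h(X_{t_j})+\overline\delta_j|^2.
\]
By Lemma \ref{density}, given $\mathcal G_j$, the variable $|h(X_{t_j})|^2$ has mean at most $\cc N\|h\|_\circ^2/\sqrt{t_j}$ and variance at most $\cc mN\|h\|_\circ^2/\sqrt{t_j}$. Together with (\ref{euler}), this gives
\[
\|\Gamma\|_2\leqslant\cc\left(\|h\|_\circ^2+\frac mN+\frac1{n^{\beta\wedge2}}\right).
\]
\item {\bf Bound on $U_2$.} The terms of $U_2$ are martingale differences. By (\ref{burk}), (\ref{noise}) and (\ref{euler}),
\[
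\|U_2\|_4^2\leqslant\frac\cc{N^2}\sum_jt_j^2\left(\frac{\|R^{1/2}\mathbf A_j\mathbf\Phi_j\|_4^2}n+\frac N{\sqrt{t_j}}\cdot\frac N{n^3}\right)
\leqslant\cc\left(\frac mN+\max_j\frac{t_j\|\rho_j\|_4}N+\frac1{n^2}\right).
\]
By Lemma \ref{weights}, the middle term is at most $\cc[1/N+(\|R\|_\op/N)\wedge(1/n)]$. It is at most $1/N$ if $\widehat R_j=R$.
\end{itemize}
On $\{\widehat\lambda\geqslant1/N\}$,
\[
\|\widetilde b_m-b\|_\circ^2=\|h\|_\circ^2+|\widehat{\mathbf\Theta}-\mathbf\Theta|^2\leqslant\|h\|_\circ^2+2\widehat\lambda^{-1}\Gamma+2\widehat\lambda^{-2}|U_2|^2.
\]
On the complement, the loss is $\|b\|_\circ^2\leqslant\cc$. By Lemma \ref{invert} and the Cauchy--Schwarz inequality, the risk is at most $\cc(\|h\|_\circ^2+\|\Gamma\|_2+\|U_2\|_4^2+1/N)$. This proves both assertions.

\subsubsection{Proof of Lemma \ref{density}}
Given $\mathcal G$, the variable $X_t^i$ is a function of the increments of $V^i$ on $[s,t]$. This gives the independence. On $[s,t]$, write
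\[
V_u^i=V_s^i+\frac{u-s}{t-s}\zeta+\widetilde V_u,
\]
where $\zeta\sim\mathcal N(0,t-s)$ and the Brownian bridge $\widetilde V$ are independent of each other and of $\mathcal G$. Given $\mathcal G$ and $\widetilde V$, we have $X_t^i=\psi(\zeta)$ for a function $\psi$.

The difference $\Delta$ of the solutions associated with two values $z>z'$ of $\zeta$ satisfies $\Delta(s)=0$ and
\[
\Delta'(u)=l(u)\Delta(u)+\sqrt\eta\,\frac{z-z'}{t-s}\quad{\rm with}\quad|l(u)|\leqslant L.
\]
So, all the difference quotients of $\psi$ belong to $[\sqrt\eta e^{-L},\sqrt\eta e^L]$. The density of $\psi(\zeta)$ at $x$ therefore lies between
\[
\frac{e^{-L}}{\sqrt{2\pi\eta(t-s)}}\exp\left(-\frac{e^{2L}(x-\psi(0))^2}{2\eta(t-s)}\right)
\quad{\rm and}\quad\frac{e^L}{\sqrt{2\pi\eta(t-s)}}.
\]
By Gr\"onwall's lemma, $|\psi(0)|\leqslant e^L(L+\xi_i+\sup|\widetilde V|)$. Since $t-s\geqslant t/2$ and $\PP(\sup|\widetilde V|\leqslant1)\geqslant1-2e^{-2}$, integrating over $\widetilde V$ gives both bounds.

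\subsubsection{Proof of Lemma \ref{weights}}
We drop the index $j$. On $J\times J$, we have $\mathbf A=\mathbf M^{-1/2}\Pi\mathbf M^{-1/2}$, where $\Pi$ is the orthogonal projection onto $(\mathbf M^{-1/2}\one)^\perp$. Since $\mathbf M\succcurlyeq\Id$, this gives $0\preccurlyeq\mathbf A\preccurlyeq\Id$, $\mathbf A\one=0$ and
\begin{equation}\label{AMA}
\mathbf A(\Id+\widehat R)\mathbf A=\mathbf A.
\end{equation}
For the diagonal entries, use $[\mathbf M^{-1}]_{i,i}\geqslant1/\mathbf M_{i,i}$ and take $w_i:=[\mathbf M^{-1}\one]_i^2/(\one^*\mathbf M^{-1}\one)$. These numbers have sum at most $1$ because $\mathbf M^{-2}\preccurlyeq\mathbf M^{-1}$. Moreover $\rho\leqslant\|R\|_\op\leqslant N$, and (\ref{AMA}) gives $\rho\leqslant1$ if $\widehat R=R$.

It remains to consider the empirical matrix. The $q\times N$ matrix with rows $Z_1^*,\dots,Z_q^*$ equals $\mathbf GR^{1/2}+\mathbf E$, where $\mathbf G$ is standard Gaussian and $|\mathbf E|^2\leqslant\sum_i\int_0^1b(X_s^i)^2ds$. So $\|\mathbf E\|_8^2\leqslant\cc N$. Write $R=R_1+R_2$, where $R_1$ is the spectral part of $R$ with eigenvalues larger than $4N/q$. Since $\tr(R)=N$, the rank of $R_1$ is less than $q/4$.

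We use two standard facts, valid for $x>0$, each with probability at least $1-e^{-x^2/2}$. The smallest singular value of a $q\times d$ standard Gaussian matrix is at least $\sqrt q-\sqrt d-x$ (\cite{DS}, Theorem II.13). For a deterministic $\mathbf T$, $\|\mathbf G\mathbf T\|_\op\leqslant(\sqrt q+x)\|\mathbf T\|_\op+|\mathbf T|$ (\cite{HMT}, Propositions 10.1 and 10.3). Thus, with probability at least $1-2e^{-q/32}$, for every $u\in\mathbb R^N$,
\[
|\mathbf GR_1^{1/2}u|\geqslant\frac{\sqrt q}4|R_1^{1/2}u|\quad{\rm and}\quad|\mathbf GR_2^{1/2}u|\leqslant5\sqrt N|u|.
\]
Since $|R_2^{1/2}u|\leqslant2\sqrt{N/q}\,|u|$, on this event
\[
|R^{1/2}u|\leqslant\frac{4|\mathbf GR^{1/2}u|+22\sqrt N|u|}{\sqrt q}
\leqslant4(u^*\widehat Ru)^{1/2}+\frac{4|\mathbf E|+22\sqrt N}{\sqrt q}|u|.
\]
Take $u=\mathbf Av$ with $|v|=1$. By (\ref{AMA}), $|u|^2+u^*\widehat Ru\leqslant1$, and then $\sqrt\rho\leqslant4+(4|\mathbf E|+22\sqrt N)/\sqrt q$. Using $\rho\leqslant N$ outside the event, and $q\geqslant j/3$,
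\[
\|\rho\|_4\leqslant\cc(1+N/q)+N(2e^{-q/32})^{1/4}\leqslant\cc(1+N/j).
\]

\subsubsection{Proof of Lemma \ref{onetime}}
We drop the index $j$ again. Let $f_i^*$ be the $i$-th row of $\mathbf\Phi$, so that $|f_i|^2\leqslant\cc_\varphi m$. Set $\mathcal H:=\mathcal G\vee\sigma(J)$, $\overline f_i:=\E(f_i|\mathcal H)$ and $\pi_i:=\int_Ip_i$. Given $\mathcal H$, the matrix $\mathbf A$ is fixed, the $f_i$'s are independent, and $X_t^i$ has density $p_i/\pi_i$ on $I$ for $i\in J$.

\medskip\noindent
{\bf Step 1 (conditional mean of the Gram matrix).} Let $\tau\in\mathcal S_m$ have unit norm. Since $\int_I\tau=0$, for $i\in J$,
\[
{\rm var}(\tau(X_t^i)|\mathcal H)=\min_c\int_I(\tau-c)^2\frac{p_i}{\pi_i}\geqslant\frac{a_i}{\pi_i}.
\]
Moreover $a_i/\pi_i\leqslant1/|I|$. By conditional independence and Lemma \ref{weights},
\[
\E(\tau(X_t)^*\mathbf A\tau(X_t)|\mathcal H)\geqslant\sum_{i\in J}\mathbf A_{i,i}\frac{a_i}{\pi_i}
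\geqslant\sum_{i=1}^N\frac{\one_{i\in J}\,a_i}{\pi_i(1+\widehat R_{i,i})}-\frac1{|I|}.
\]
Given $\mathcal G$, the terms of the last sum are independent and bounded by $1/|I|$, with means $a_i/(1+\widehat R_{i,i})$. By (\ref{burk}), the centered sum has $\mathbb L^p$-norm at most $\cc\sqrt N$.

\medskip\noindent
{\bf Step 2 (fluctuations of the Gram matrix).} Given $\mathcal H$, the matrix $\mathbf\Phi^*\mathbf A\mathbf\Phi-\E(\mathbf\Phi^*\mathbf A\mathbf\Phi|\mathcal H)$ is the sum over $i$ of the martingale differences
\[
\mathbf A_{i,i}(f_if_i^*-\E(f_if_i^*|\mathcal H))+(f_i-\overline f_i)g_i^*+g_i(f_i-\overline f_i)^*,
\]
where
\[
g_i:=\sum_{k\neq i}\mathbf A_{i,k}\overline f_k+\sum_{k<i}\mathbf A_{i,k}(f_k-\overline f_k).
\]
Since $\|\mathbf A\|_\op\leqslant1$, we have $\sum_k\mathbf A_{i,k}^2\leqslant1$ and $\sum_i|\sum_k\mathbf A_{i,k}\overline f_k|^2\leqslant\cc_\varphi mN$. By (\ref{burk}), $\sum_i\E(|g_i|^p|\mathcal H)^{2/p}\leqslant\cc mN$. A second application of (\ref{burk}) bounds the $\mathbb L^p$-norm of the centered matrix by $\cc m\sqrt N$. With Step 1, this proves (\ref{gram}).

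\medskip\noindent
{\bf Step 3 (proof of (\ref{noise})).} Given $\mathcal G$, the matrix $\mathbf\Phi^*\mathbf\Phi=\sum_if_if_i^*$ is a sum of independent terms. Its mean is $\preccurlyeq(\cc N/\sqrt t)\Id$, and its fluctuation has $\mathbb L^4$-norm at most $\cc m\sqrt N\leqslant\cc N$. This gives the first bound.

For the second one, let $(e_i)$ be the canonical basis of $\mathbb R^N$. Then
\[
|R^{1/2}\mathbf A\mathbf\Phi|\leqslant\Big|\sum_iR^{1/2}\mathbf Ae_i(f_i-\overline f_i)^*\Big|+\Big(\rho\sum_i|\overline f_i|^2\Big)^{1/2}.
\]
Since $\tr(\mathbf AR\mathbf A)\leqslant N$, Inequality (\ref{burk}), given $\mathcal H$, bounds the squared $\mathbb L^4$-norm of the first term by $\cc mN$. Given $\mathcal G$, the variables $|\overline f_i|^2$ are independent and at most $\cc_\varphi m$. By Bessel's inequality, their means are bounded uniformly in $m$:
\[
\E(|\overline f_i|^2|\mathcal G)\leqslant\pi_i\int_I\frac{p_i^2}{\pi_i^2}\leqslant\frac\cc{\sqrt t}.
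\]
Hence $\|\sum_i|\overline f_i|^2\|_4\leqslant\cc(N/\sqrt t+m\sqrt N)\leqslant\cc N/\sqrt t$. The Cauchy--Schwarz inequality concludes.

\subsubsection{Proof of Lemma \ref{invert}}
By (\ref{gram}), $\widehat\lambda\geqslant Q-D$, where $D\geqslant0$, $\|D\|_{80}\leqslant\cc m/\sqrt N\leqslant\cc N^{-1/10}$, and
\[
Q:=\frac1N\sum_{i=1}^NQ_i\quad{\rm with}\quad Q_i:=\frac1n\sum_{j=2}^{n-1}\frac{t_ja_{i,j}}{1+[\widehat R_j]_{i,i}}.
\]
Assume for the moment that $\E(Q_i^{-80})\leqslant\cc$ for every $i$. Then $\E(Q^{-80})\leqslant\cc$ by convexity, and
\[
\PP(D>Q/2)\leqslant\E((2D/Q)^{40})\leqslant\cc N^{-4}.
\]
Both assertions follow, because $\widehat\lambda\geqslant Q/2$ on $\{D\leqslant Q/2\}$.

At a given time, the common noise may push all the paths away from $I$. To bound $\E(Q_i^{-80})$, we therefore use several time scales. Let $k_0\geqslant1$ and $n\geqslant n_0:=2^{k_0+1}$. For $0\leqslant k<k_0$, the interval $[2^{-k-1},2^{-k})$ contains at least $n2^{-k-2}$ times $t_j$, all with $2\leqslant j\leqslant n-1$. For these times,
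\[
1+[\widehat R_j]_{i,i}\leqslant3\cdot2^{k_0}(1+E_i)\quad{\rm with}\quad E_i:=\frac1n\sum_{\ell=1}^n(Z_\ell^i)^2,
\]
and all the moments of $E_i$ are bounded. Set $M_k:=\sup\{|(Y_u^i,V_u^i)|:u\leqslant2^{-k}\}$. Keeping only the best of these intervals in the sum defining $Q_i$,
\[
Q_i^{-1}\leqslant\cc(k_0)(1+E_i)\exp\Big(\cc'\min_{k<k_0}2^kM_k^2\Big),
\]
where $\cc'$ does not depend on $k_0$.

Cut $[0,1]$ into the intervals $[2^{-\ell-1},2^{-\ell}]$ for $0\leqslant\ell<k_0-1$, and $[0,2^{-\ell}]$ for $\ell=k_0-1$. Let $2^{-\ell/2}O_\ell$ be the largest distance, on the $\ell$-th interval, between $(Y^i,V^i)$ and its value at the left endpoint. The $O_\ell$'s are independent. By scaling and the reflection principle, $\E(\exp(c_0O_\ell^2))\leqslant2$ for a numerical constant $c_0>0$. Since $2^{k/2}M_k\leqslant\sum_{\ell\geqslant k}2^{(k-\ell)/2}O_\ell$,
\[
\min_{k<k_0}2^kM_k^2\leqslant\Big(\frac4{k_0}\sum_\ell O_\ell\Big)^2\leqslant\frac{16}{k_0}\sum_\ell O_\ell^2.
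\]
Fix $k_0\geqslant160\cdot16\,\cc'/c_0$. The Cauchy--Schwarz inequality then gives $\E(Q_i^{-80})\leqslant\cc$.

\subsection{Proof of Theorem \ref{lower}}
We first construct a random correlation matrix. Set
\[
q:=\lceil4\nu\rceil\quad{\rm and}\quad K:=2+\left\lceil\frac{2\log N}{\log(4q)}\right\rceil,
\]
so that $n\leqslant q\leqslant5\nu$, $K\leqslant3\kappa$ and $(4q)^{-K/2}\leqslant1/(4qN)$. There are $K$ blocks of factors. For $k\in\{1,\dots,K\}$, the size and the strength of the $k$-th block are
\[
r_k:=16q\lceil K^2/k^2\rceil\quad{\rm and}\quad y_k:=yk^2,
\]
where $y$ is defined by $\sum_kr_ky_k=1-\eta$. Since $16qK^2\leqslant r_kk^2\leqslant32qK^2$,
\begin{equation}\label{sizes}
y\geqslant\frac{1-\eta}{32qK^3}\quad{\rm and}\quad d:=\sum_kr_k\leqslant53qK^2.
\end{equation}
Let $G=(G_1,\dots,G_K)\in\mathbb R^d$ have independent blocks $G_k\sim\mathcal N(0,y_k\Id_{r_k})$. Let $\ell=(\ell_1,\dots,\ell_K)$ have the law of $G$ given $|G|^2=1-\eta$; its density on that sphere is proportional to the density of $G$. With independent copies $\ell^1,\dots,\ell^N$ of $\ell$, define
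\begin{equation}\label{prior}
R_{i,i'}:=\langle\ell^i,\ell^{i'}\rangle+\eta\one_{i=i'}.
\end{equation}
This is a correlation matrix, and $R\succcurlyeq\eta\Id$.

\begin{lemma}\label{support}
If $\Lambda\geqslant214K^2$, then with probability at least $7/8$, $\|R\|_\op\leqslant\Lambda$ and $R_{i,i'}^2\leqslant\log(N)/\nu$ for all $i\neq i'$.
\end{lemma}

Consider a positive definite $n\times n$ matrix $\Sigma$ and fixed $r_k\times n$ matrices $F_k$. Let $\varepsilon\sim\mathcal N(0,\Sigma)$ be independent of $\ell$. By rotation invariance within each block, the law of
\[
\sum_{k=1}^KF_k^*\ell_k+\sqrt\eta\,\varepsilon
\]
depends only on $\Sigma$ and on $W=(W_k)_k$, where $W_k:=F_k^*F_k$. We denote it by $\mu_{\Sigma,W}$. Since $r_k\geqslant n$, it is defined for all positive semidefinite $W_1,\dots,W_K$. For a symmetric $n\times n$ matrix $H$ with $|H|\leqslant1/2$, set
\begin{equation}\label{shift}
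W_k':=W_k-\frac{\eta\alpha_k}{y_k}H\quad{\rm with}\quad\alpha_k:=\prod_{l\neq k}\frac{y_l}{y_l-y_k}.
\end{equation}
The next lemma says that this shift almost exactly offsets the change of $\Sigma$ from $\Id$ to $\Id+H$. The one after says that the shift is hard to detect.

\begin{lemma}\label{cancel}
If all the $W_k$'s and $W_k'$'s are positive semidefinite, then
\[
\TV(\mu_{\Id,W},\mu_{\Id+H,W'})\leqslant4\sqrt K\,|H|/N.
\]
\end{lemma}

\begin{lemma}\label{wishart}
Let $\mathbb Q_\Sigma$ be the law of $W$ when the $d$ rows of $F_1,\dots,F_K$ are i.i.d. $\mathcal N(0,\Sigma)$. Let $\mathbb Q'$ be the law of $W'$ when $W\sim\mathbb Q_\Id$. Then
\[
\TV(\mathbb Q',\mathbb Q_{\Id+H})\leqslant\cc K^2\sqrt q\,|H|.
\]
\end{lemma}

\subsubsection{Steps of the proof}
{\bf Step 1 (reduction to a Gaussian matrix).} Let $0\leqslant\theta\leqslant1\wedge L$. The data are equivalent to the vectors $Z^i:=(Z_1^i,\dots,Z_n^i)\in\mathbb R^n$. We have
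\[
X_{t_j}=e^{\theta/n}X_{t_{j-1}}+\sqrt{v_{1/n}(\theta)}\,\zeta_j,
\]
where the $\zeta_j$'s are i.i.d. $\mathcal N(0,R)$. So $Z^i=\mathbf U\zeta^i$, where $\mathbf U$ is lower triangular, with
\[
\mathbf U_{j,j}=\sqrt{nv_{1/n}(\theta)}\quad{\rm and}\quad
\mathbf U_{j,l}=\mathbf U_{j,j}(e^{\theta/n}-1)e^{\theta(j-1-l)/n}\textrm{ for }l<j.
\]
Every entry of $\mathbf U-\Id$ is bounded by $\cc\theta/n$. Therefore, $Z^1,\dots,Z^N$ are centered and jointly Gaussian, with
\begin{equation}\label{kron}
\E(Z^i(Z^{i'})^*)=R_{i,i'}(\Id+H),\quad{\rm where}\quad H:=\mathbf U\mathbf U^*-\Id\quad{\rm and}\quad|H|\leqslant\cc\theta.
\end{equation}
In the sequel, $\theta$ is small enough for $|H|\leqslant1/2$. Since $x-\log(1+x)\leqslant x^2$ for $|x|\leqslant1/2$, Pinsker's inequality gives, for every integer $M\geqslant1$,
\begin{equation}\label{pinsker}
\TV(\mathcal N(0,\Id)^{\otimes M},\mathcal N(0,\Id+H)^{\otimes M})\leqslant\sqrt M\,|H|/2.
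\end{equation}
With $R=\Id$, $M=N$ and $\theta$ a small multiple of $N^{-1/2}$, the two-point argument bounds the minimax risk from below by $\cc/N$. If $\Lambda<214K^2$, then $1/\nu\leqslant214K^2/N$, and the theorem follows. From now on, $\Lambda\geqslant214K^2$.

\medskip\noindent
{\bf Step 2 (comparison of two mixtures).} Let $\PP_\theta$ be the law of $(Z^1,\dots,Z^N)$ when $R$ is drawn from (\ref{prior}). By (\ref{kron}), it is the law of
\[
\Big(\sum_{k=1}^KF_k^*\ell_k^i+\sqrt\eta\,\varepsilon^i\Big)_{1\leqslant i\leqslant N},
\]
where the $\varepsilon^i$'s and the rows of the $F_k$'s are i.i.d. $\mathcal N(0,\Id+H)$, independent of the $\ell^i$'s. Conditioning on the $F_k$'s,
\[
\PP_0=\int\mu_{\Id,W}^{\otimes N}\,\mathbb Q_\Id(dW)\quad{\rm and}\quad
\PP_\theta=\int\mu_{\Id+H,W}^{\otimes N}\,\mathbb Q_{\Id+H}(dW).
\]
Under $\mathbb Q_\Id$, the probability that some $W_k'$ is not positive semidefinite is at most $\TV(\mathbb Q',\mathbb Q_{\Id+H})$. Outside this event, replace $\mu_{\Id,W}^{\otimes N}$ by $\mu_{\Id+H,W'}^{\otimes N}$ in $\PP_0$, and then replace $\mathbb Q'$ by $\mathbb Q_{\Id+H}$. By Lemmas \ref{cancel} and \ref{wishart},
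\[
\TV(\PP_0,\PP_\theta)\leqslant4\sqrt K\,|H|+2\TV(\mathbb Q',\mathbb Q_{\Id+H})\leqslant\cc K^2\sqrt q\,\theta.
\]

\noindent
{\bf Step 3 (conclusion).} Take $\theta=c/(K^2\sqrt q)$, with $c=c(\eta,L)>0$ so small that the last bound is at most $1/2$. For any estimator,
\[
\PP_0(|\widehat\theta|\geqslant\theta/2)+\PP_\theta(|\widehat\theta-\theta|\geqslant\theta/2)\geqslant1/2.
\]
One of these probabilities is at least $1/4$. By Lemma \ref{support}, the corresponding probability given $R$ is at least $1/8$ for some $R\in\mathcal R(\eta,\Lambda)$ which also satisfies the constraint on its entries. For this $R$, the risk is at least $\theta^2/32\geqslant\cc/(\kappa^4\nu)$.

\subsubsection{Proof of Lemma \ref{support}}
Given their norms, the blocks $\ell_k$ are independent and uniform on spheres of radius at most $1$, in dimensions $r_k\geqslant16q$. Hence
\[
\E(e^{\langle v,\ell\rangle})\leqslant e^{|v|^2/(32q)}\textrm{ $;$ }\forall v\in\mathbb R^d.
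\]
Let $\mathbf L$ be the $N\times d$ matrix with rows $\ell^1,\dots,\ell^N$. For unit vectors $u$ and $v$, and for $x>0$, we get $\PP(u^*\mathbf Lv>x)\leqslant e^{-8qx^2}$. Using $1/4$-nets of the two unit spheres,
\[
\PP(\|\mathbf L\|_\op>2x)\leqslant9^{N+d}e^{-8qx^2}.
\]
Take $x^2=(N+d)/(2q)$. By (\ref{sizes}), with probability at least $15/16$,
\[
\|R\|_\op\leqslant1+2(N+d)/q\leqslant1+\Lambda/2+106K^2\leqslant\Lambda.
\]
Conditioning on $\ell^{i'}$ gives $\PP(R_{i,i'}^2>\log(N)/\nu)\leqslant2N^{-32}$ for $i\neq i'$. Since $N\geqslant\Lambda\geqslant2$, a union bound concludes.

\subsubsection{Proof of Lemma \ref{cancel}}
{\bf Step 1 (a mixture of complex Gaussian functions).} Let $p$ be the density of $|G|^2$. For $t\in\mathbb R$, set $s_k:=2ty_k$. For every $f=(f_1,\dots,f_K)\in\mathbb R^d$,
\[
\E(e^{\ii\langle f,G\rangle-\ii t|G|^2})=\prod_{k=1}^K(1+\ii s_k)^{-r_k/2}\exp\left(-\frac{y_k|f_k|^2}{2(1+\ii s_k)}\right).
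\]
This integrable function of $t$ is the Fourier transform of $v\mapsto p(v)\E(e^{\ii\langle f,G\rangle}\,|\,|G|^2=v)$, which is continuous on $(0,\infty)$. Invert it at $v=1-\eta$, with $f_k=F_ku$. The characteristic function of $\mu_{\Sigma,W}$ at $u\in\mathbb R^n$ is then
\begin{equation}\label{mixture}
\int_{\mathbb R}\omega(t)e^{-u^*S(t)u/2}dt,
\end{equation}
where
\[
S(t):=\eta\Sigma+\sum_{k=1}^K\frac{y_kW_k}{1+\ii s_k}\quad{\rm and}\quad
\omega(t):=\frac{e^{\ii t(1-\eta)}}{2\pi p(1-\eta)}\prod_{k=1}^K(1+\ii s_k)^{-r_k/2}.
\]
The density $p$ is log-concave, as a convolution of log-concave Gamma densities. Its mean is $1-\eta$ and its variance is $2\sum_kr_ky_k^2\leqslant64qKy_K^2$. A log-concave density with variance $1$ is at least $1/8$ at its mean (\cite{LV}, Lemma 5.5). Therefore,
\begin{equation}\label{omega}
|\omega(t)|\leqslant\frac{32}\pi\sqrt{qK}\,y_K\prod_{k=1}^K(1+s_k^2)^{-4q}.
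\end{equation}

\noindent
{\bf Step 2 (cancellation).} For $\lambda\in[0,1]$, let $S_\lambda(t)$ be the matrix $S(t)$ associated with $\Id+\lambda H$ and $(1-\lambda)W+\lambda W'$. We have the partial fraction identity
\[
1-\sum_{k=1}^K\frac{\alpha_k}{1+zy_k}=\prod_{k=1}^K\frac{zy_k}{1+zy_k},
\]
because both sides tend to $1$ at infinity and have the same simple poles and residues. By (\ref{shift}), with $z=2\ii t$,
\begin{equation}\label{Dt}
D(t):=\partial_\lambda S_\lambda(t)=\eta H\prod_{k=1}^K\frac{\ii s_k}{1+\ii s_k}.
\end{equation}
Thus, the perturbation vanishes to order $K$ at $t=0$, where $\omega$ is concentrated. Moreover, since the interpolated $W_k$'s are positive semidefinite,
\begin{equation}\label{sector}
{\rm Re}\,S_\lambda\succcurlyeq\frac\eta2\Id\quad{\rm and}\quad
-|s_K|\,{\rm Re}\,S_\lambda\preccurlyeq{\rm Im}\,S_\lambda\preccurlyeq|s_K|\,{\rm Re}\,S_\lambda.
\end{equation}

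\noindent
{\bf Step 3 (an $\mathbb L^1$ bound).} Fix $t$ and $\lambda$, and write $S=S_\lambda(t)$ and $D=D(t)$. We claim that
\[
u\longmapsto\partial_\lambda e^{-u^*S_\lambda u/2}=-\tfrac12(u^*Du)e^{-u^*Su/2}
\]
is the Fourier transform of a function whose $\mathbb L^1$-norm is at most
\begin{equation}\label{L1}
2n|H|(1+s_K^2)^{n/4}\prod_{k=1}^K|s_k|.
\end{equation}
This norm is unchanged by a real invertible linear change of the variable $u$. So, by (\ref{Dt}) and (\ref{sector}), we may assume that
\[
S={\rm diag}(1+\ii\sigma_1,\dots,1+\ii\sigma_n),\quad|\sigma_j|\leqslant|s_K|\quad{\rm and}\quad\|D\|_\op\leqslant2|H|\prod_k|s_k|.
\]
The function in question is then $\frac12(x^*S^{-1}DS^{-1}x-\tr(S^{-1}D))g(x)$, where
\[
g(x):=\prod_{j=1}^n(2\pi(1+\ii\sigma_j))^{-1/2}\exp\left(-\frac{x_j^2}{2(1+\ii\sigma_j)}\right).
\]
The modulus of $g$ is $\prod_j(1+\sigma_j^2)^{1/4}$ times the density of $\mathcal N(0,{\rm diag}(1+\sigma_j^2))$. Under this law, $|S^{-1}x|^2$ has mean $n$. Since also $|\tr(S^{-1}D)|\leqslant n\|D\|_\op$, the claim follows.

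\medskip\noindent
{\bf Step 4 (conclusion).} For every real $s$,
\[
|s|(1+s^2)^{-q}\leqslant\frac{|s|}{1+qs^2}\leqslant(4q)^{-1/2}
\quad{\rm and}\quad(1+s^2)^{-3q+n/4}\leqslant\frac1{1+qs^2}.
\]
Integrate the bound (\ref{L1}) over $\lambda$, and over $t$ against $|\omega|$. By (\ref{mixture}) and (\ref{omega}),
\begin{align*}
2\TV(\mu_{\Id,W},\mu_{\Id+H,W'})
&\leqslant\frac{64}\pi n|H|\sqrt{qK}\,y_K(4q)^{-K/2}\int_{\mathbb R}\frac{dt}{1+4qy_K^2t^2}\\
&=32n\sqrt K\,|H|(4q)^{-K/2}\leqslant\frac{8\sqrt K\,|H|}N.
\end{align*}

\subsubsection{Proof of Lemma \ref{wishart}}
By (\ref{pinsker}) with $M=d$ and by (\ref{sizes}), $\TV(\mathbb Q_\Id,\mathbb Q_{\Id+H})\leqslant4K\sqrt q\,|H|$. It remains to compare $\mathbb Q_\Id$ with its translate $\mathbb Q'$.

Let $r\geqslant16n$. On the space of symmetric $n\times n$ matrices, the standard Wishart density $w$ with $r$ degrees of freedom is proportional to $\det(W)^{(r-n-1)/2}e^{-\tr(W)/2}$ on the positive definite cone, and vanishes elsewhere. Since $r-n-1>4$, it is twice continuously differentiable on the whole space, with integrable derivatives. So, for any symmetric $D$, the score $\partial_D\log w$ is centered, and
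\[
\E((\partial_D\log w)^2)=-\E(\partial_D^2\log w)=\frac{r-n-1}2\E(\tr(W^{-1}DW^{-1}D))\leqslant\frac{r-n-1}2\tr(D\,\E(W^{-2})D).
\]
The inverse Wishart moment formula (von Rosen \cite{vR}) reads
\[
\E(W^{-2})=\frac{r-1}{(r-n)(r-n-1)(r-n-3)}\Id.
\]
Hence $\E((\partial_D\log w)^2)\leqslant|D|^2/r$.

The $\mathbb L^1$-distance between a smooth density and its translate is at most the $\mathbb L^1$-norm of the corresponding directional derivative. Under $\mathbb Q_\Id$, the scores of the $K$ blocks are independent and centered. Therefore,
\[
4\TV(\mathbb Q',\mathbb Q_\Id)^2\leqslant|H|^2\sum_{k=1}^K\frac{\alpha_k^2}{r_ky_k^2}.
\]
The choice $y_k=yk^2$ keeps the coefficients bounded:
\[
|\alpha_k|=\prod_{l\neq k}\frac{l^2}{|l-k|(l+k)}=\frac{2(K!)^2}{(K-k)!(K+k)!}\leqslant2.
\]
Finally, by (\ref{sizes}),
\[
\sum_{k=1}^K\frac{\alpha_k^2}{r_ky_k^2}\leqslant\frac1{4qK^2y^2}\sum_{k=1}^K\frac1{k^2}\leqslant\frac{512\,qK^4}{(1-\eta)^2}.
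\]

\subsection{Proof of Theorem \ref{minimax}}
Cut $I$ into $M:=\lceil N^{1/(2\beta+1)}\rceil$ intervals of equal length.
\begin{itemize}
\item {\bf Upper bounds.} Let $\mathcal S_m$ be the space of piecewise polynomials of degree at most $\lceil\beta\rceil$ on this partition, with zero integral. Then $m=(\lceil\beta\rceil+1)M-1$. The Legendre basis shows that $\sum_\ell\varphi_\ell^2\leqslant(\lceil\beta\rceil+1)^2M/|I|$, so Assumption \ref{basis} holds. By Taylor's formula, $\min_{\tau\in\mathcal S_m}\|\tau-b\|_\circ^2\leqslant\cc M^{-2\beta}$. Since $\beta\geqslant1$, we have $m\leqslant N^{2/5}$ for $N$ at least some $N_0(\beta)$. Theorem \ref{upper} gives both upper bounds for $N\geqslant N_0$ and $n\geqslant n_0$. In the remaining cases, the claimed bounds are of constant order, and the zero estimator suffices.
\item {\bf Lower bound of order $1/(\kappa^4\nu)$.} Project any estimator, for $\|.\|_\circ$, on the linear functions $x\mapsto\theta x$. When the drift is linear, the resulting slope satisfies $\|\widehat b-b\|_\circ^2\geqslant|I|^3(\widehat\theta-\theta)^2/12$. Theorem \ref{lower} applies.
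\item {\bf Lower bound of order $N^{-2\beta/(2\beta+1)}$.} This is the classical argument, with $R=\Id$. Take a smooth nonzero function with zero integral and compact support in $(0,1)$. Let $\psi_1,\dots,\psi_M$ be its copies on the $M$ intervals, obtained by affine changes of variable. For small $c>0$, the functions
\[
b_e:=cM^{-\beta}\sum_{l=1}^Me_l\psi_l\textrm{ $;$ }e\in\{0,1\}^M,
\]
belong to $\mathcal B(\beta,L)$. By Lemma \ref{density}, the density of $X_t^1$ is at most $\cc/\sqrt t$. If $e$ and $e'$ differ in one coordinate, Girsanov's theorem bounds the Kullback--Leibler divergence between the laws of the data by
\[
\frac N2\int_0^1\E((b_e-b_{e'})(X_t^1)^2)dt\leqslant\cc c^2NM^{-2\beta-1}\leqslant\frac12
\]
for small $c$. The $b_e$'s have zero integral on $I$, so after centering the estimator, the loss is the squared $\mathbb L^2(I,dx)$-distance. Assouad's lemma (\cite{Tsy}, Theorem 2.12) bounds the maximal expected Hamming error in $e$ from below by $M/4$. The maximal risk is therefore at least $\cc M^{-2\beta}$.
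\end{itemize}

\end{document}
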